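# Sampling from Posteriors with Convex Losses and Non-Log-Concave Radial Priors: When Is Exponential Gradient Complexity Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posteriors formed from $n$ smooth convex losses, accessed as black boxes, and a known radial prior $w(\|x\|^2)$ on $\mathbb R^d$ with $\log w$ Lipschitz. Apart from a singularity at the origin, this is the structure of the logistic regression experiment of Zou, Xu and Gu (2019), whose guarantees for SVRG-LD and SAGA-LD are exponential in $d$. For every such prior and every radius $R$, we define a number $H$ from one-sided doubling ratios of $w$. The posterior restricted to the ball of radius $R$ can be sampled with $H^{O(1)}$ gradient evaluations, up to polynomial factors. Conversely, if $d\ge3$ and $H$ exceeds a universal constant, every algorithm needs $nH^{\Omega(1)}$ evaluations on some dissipative posterior whose losses have polynomially bounded smoothness. As applications, logistic regression with the prior $\|x\|^{-\lambda}e^{-\zeta\|x\|}$, $0\le\lambda\le d-1$, has polynomial complexity on every data set. A smoothed version of this prior with $\lambda=-k\le-10$ has black-box complexity $(1+k/d)^{\Theta(d)}$, up to polynomial factors.

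## 1 INTRODUCTION

Gradient-based Markov chain Monte Carlo is a standard tool for Bayesian inference on large data sets. To sample from $\pi\propto e^{-\gamma F}$ with $F=n^{-1}\sum_if_i$, one discretizes the Langevin diffusion
$$\mathrm dX(t)=-\nabla F(X(t))\,\mathrm dt+\sqrt{2/\gamma}\,\mathrm dB(t)$$
and estimates the drift from a minibatch. SVRG-LD and SAGA-LD (Dubey et al., 2016) use variance-reduced estimates. For smooth $f_i$ and dissipative $F$, Zou et al. (2019) bounded the number of gradient evaluations that they need for accuracy $\epsilon$ in 2-Wasserstein distance by
$$\widetilde O\big(n+n^{3/4}/\epsilon^2+n^{1/2}/\epsilon^4\big)\cdot\exp\big(\widetilde O(d+\gamma)\big).\tag{1.1}$$
They regard the exponential factor as unavoidable, and over their whole class it is.

Their logistic regression experiment, however, has more structure. Every data term is convex, and the only source of non-log-concavity is a prior that is known and depends on the norm alone. With $\gamma=1$ and $f_i=n\ell_i+g$, the target is
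$$\pi\propto e^{-F},\qquad F=V+g,\qquad V=\sum_{i=1}^n\ell_i,\qquad g(x)=-\log w(\|x\|^2).\tag{1.2}$$
General lower bounds do not settle this case, because they hide a nonconvex well inside the oracle. Guarantees based on the log-Sobolev constant do not settle it either, because that constant can be exponential even when $V=0$.

In this paper we determine, prior by prior, how far the exponential factor in (1.1) can be reduced for the targets (1.2). The answer depends on how fast $w$ can *increase* from one interval to the next. A prior may decrease steeply, and create exponentially bad bottlenecks in doing so, at only polynomial cost. An increase allows convex losses to hide most of the posterior in a narrow spike.

**Our Contributions** Let $\log w$ be Lipschitz, fix a radius $R$, and let $H$ be the number in Definition 4.3.

- For every prior with $H$ above a universal constant and every $d\ge3$, we prove that any algorithm needs $H^{\Omega(1)}$ passes over the data. The hard posteriors are dissipative, and their losses are convex with polynomially bounded smoothness.
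- We give an algorithm that samples the posterior restricted to radius $R$ with $H^{O(1)}$ gradient evaluations, up to polynomial factors. Together, the two bounds characterize the radial priors that admit polynomial gradient complexity.
- We apply the results to the Gamma prior of Zou et al. (2019). For $0\le\lambda\le d-1$ the exponential factor disappears. For a smoothed version with $\lambda=-k$ and polynomially bounded $k$, polynomial complexity is possible exactly when $k=O(\log d)$.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $T(x)=\|x\|^2$, $B_R=\{\|x\|\le R\}$, and $|K|$ for volume. The measure $\pi_R$ is $\pi$ conditioned on $B_R$, and measures are identified with their densities. We put $W(s,t)=\int_s^tw$, and $W(I)=\int_Iw$ for an interval $I$. Total variation and 2-Wasserstein distance are $\mathrm{TV}$ and $\mathcal W_2$. The letters $c,C$ denote positive universal constants.

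## 2 RELATED WORK

The analysis of Zou et al. (2019) extends that of Raginsky et al. (2017). Kinoshita and Suzuki (2022) sharpened the guarantee for SVRG-LD under a log-Sobolev inequality, and Chen et al. (2026) obtained high-accuracy finite-sum samplers under the same condition. All of these bounds grow with the log-Sobolev constant. Zhou and Suzuki (2026) showed that linear growth is necessary for general targets.

Exponential query lower bounds for smooth non-log-concave targets are due to Ge et al. (2018), Chak (2024), and He and Zhang (2025). In these constructions the unknown part of the potential is nonconvex. Gupta et al. (2024) and Bruna and Han (2024) give computational hardness results for posterior sampling with specially chosen priors. Bandeira et al. (2022) exhibit barriers for local Markov chains under Gaussian priors and non-log-concave likelihoods. Our lower bound adapts to a given prior and hides only convex functions. Its basic shape, a ball with a hidden spike, is familiar from lower bounds for estimating the diameter of a convex body (Brieden et al., 1998).

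Polynomial algorithms beyond log-concavity are known for nearly log-concave densities (Applegate and Kannan, 1991), star-shaped bodies with a large kernel (Chandrasekaran et al., 2010), and other nonconvex bodies under geometric conditions (Vempala and Wibisono, 2026). Closest to our model, Ascolani et al. (2024) analyze Metropolis-within-Gibbs for logistic regression with a Gaussian prior of unknown scale. A non-increasing radial prior is a mixture of uniform laws on balls, so the idea of reducing that case to log-concave sampling is elementary. To our knowledge, the treatment of arbitrary profiles and the corresponding lower bound are new. One-sided conditions on weights have a long history in harmonic analysis (Sawyer, 1986).

Table 1: Gradient complexity of non-log-concave sampling. The last two rows concern $\pi_R$, under the conditions of Theorems 4.4 and 4.6.

| Source | Targets | Bound |
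|---|---|---|
| Zou et al. (2019) | smooth, dissipative | upper bound (1.1) |
| Chen et al. (2026) | smooth, log-Sobolev | upper bound linear in the log-Sobolev constant |
| He and Zhang (2025) | smooth, bounded second moment | lower bound exponential in $d$ |
| **This paper** | convex losses, a given radial prior | lower bound $nH^{\Omega(1)}$ |
| **This paper** | convex losses, a given radial prior | upper bound $\mathrm{poly}\cdot H^{O(1)}$ |

## 3 THE SAMPLING ALGORITHM

Normalize $V(0)=0$. Given an integer $J$, put $\delta=R^2/J$, $t_j=j\delta$ and $\mathcal B_j=\{T\le t_j\}$. For $1\le j\le J$ and $\tau\in[0,1]$, define the log-concave density
$$\nu_{j,\tau}(x)=Z_{j,\tau}^{-1}\,e^{-\tau V(x)}\,\mathbf 1\{x\in\mathcal B_j\}.$$
For a finite set $\mathcal T\subset(0,1]$, let $Q$ be the uniform mixture of the $\nu_{j,\tau}$ over $1\le j\le J$ and $\tau\in\mathcal T$.

**Algorithm 1** Resampling from Tempered Balls

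1. **input:** $R$, $J$, $\mathcal T$, number of particles $N$, tolerance $\xi$.
2. Estimate each $\log Z_{j,\tau}$, $\tau\in\mathcal T$, to within $\xi$.
3. Draw $X_1,\dots,X_N$ independently from $Q$ by projected Langevin Monte Carlo, each to total variation error $\xi/N$.
4. Compute the weights $w(T(X_k))e^{-V(X_k)}/Q(X_k)$, using values of $V$ accurate to $\xi$.
5. **output:** one particle, chosen with probability proportional to its weight.

The ingredients are classical: umbrella sampling (Torrie and Valleau, 1977), thermodynamic integration (see Gelman and Meng, 1998), importance resampling (Rubin, 1987), and projected Langevin Monte Carlo (Bubeck et al., 2015). Our contribution is the bound on the number of particles.

## 4 MAIN THEORY

We begin with the assumptions. A query consists of an index $i$ and a point $x$. Algorithm 1 uses only $\nabla\ell_i(x)$, while the lower bound also grants the value $\ell_i(x)$. The prior is known.

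**Assumption 4.1** (Convex losses). Each $\ell_i$ is convex, $\nabla\ell_i$ is $M$-Lipschitz, and $\|\nabla\ell_i(0)\|\le G$.

**Assumption 4.2** (Radial prior). The profile $w$ is positive, and $\log w$ is $L$-Lipschitz on $[0,\infty)$ for some $L>0$.

Assumption 4.2 holds whenever $g$ is $2L$-smooth, because then $\nabla g(0)=0$ and $\|\nabla g(x)\|=2\|x\|\,|(\log w)'(T(x))|$. As in Zou et al. (2019), we call $F$ *$(a,b)$-dissipative* if $\langle\nabla F(x),x\rangle\ge b\|x\|^2-a$ wherever $F$ is differentiable.

**Definition 4.3.** For $0<\theta\le1$, let
$$D(\theta)=\sup\left\{\frac{W(s,\,s+(1+\theta)h)}{W(s,\,s+h)}:\ s\ge0,\ h>0,\ s+(1+\theta)h\le R^2\right\},$$
and let
$$H=\sup_{0<\theta\le1}\ \min\big\{D(\theta),\,(2/\theta)^d\big\}.$$
We write $D_R$ and $H_R$ when the radius varies.

Shrinking $h$ with the right endpoint fixed shows that $D$ is nondecreasing in $\theta$. Letting $h\to0$ shows that $D(1)\ge2$. Together with telescoping, these facts give
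$$D(\theta')\le D(\theta)^r\ \text{ if }r\in\mathbb N\text{ and }\theta'\le r\theta,\qquad 2\le\min\{D(1),2^d\}\le H\le D(1).\tag{4.1}$$
In particular, $H$ equals the one-sided doubling constant $D(1)$ whenever $D(1)\le 2^d$.

### 4.1 Lower Bound for Every Radial Prior

**Theorem 4.4.** There are universal constants $c,H_0>0$ with the following property. Let $d\ge3$ and $n\ge1$, and let $w$ satisfy Assumption 4.2 with $H\ge H_0$. Put $\Lambda=40(Ld+L^2R^2)$. For every randomized algorithm that makes at most $nH^c/10$ queries, there are losses such that:

1. Assumption 4.1 holds with $M=40\Lambda^2R^2$ and $G=\Lambda R$, and $F$ is $(3\Lambda R^2,\Lambda/4)$-dissipative.
2. The law $\widehat\pi$ of the output satisfies $\mathrm{TV}(\widehat\pi,\pi)\ge1/2$ and $\mathcal W_2(\widehat\pi,\pi)\ge L^{-1/2}$. The same bounds hold with $\pi_R$ in place of $\pi$.

**Remark 4.5.** If $g$ is smooth, these instances satisfy both assumptions of Zou et al. (2019). The factor $H^c$ multiplies $n$, so no variance reduction scheme avoids $H^c/10$ data passes. This does not conflict with the sublinear terms in (1.1). Here, as in their logistic regression experiment, the smoothness of $f_i=n\ell_i+g$ grows with $n$.

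### 4.2 Convergence Guarantee for Algorithm 1

Set
$$\kappa=1+n(MR^2+GR),\qquad J=\lceil LR^2\rceil,\qquad \mathcal T=\{2^{-l}:0\le l\le\lceil\log_2(3\kappa)\rceil\}.$$

**Theorem 4.6.** Under Assumptions 4.1 and 4.2, let $\epsilon\in(0,1)$, $\xi=\epsilon/10$ and $N=\lceil1100J^3|\mathcal T|H^{16}/\xi^2\rceil$. Then the output of Algorithm 1 satisfies $\mathrm{TV}(\widehat\pi,\pi_R)\le\epsilon$, and its gradient complexity is
$$T_g\le n\,(d\kappa JH/\epsilon)^C.$$

Thus, once $M$ and $G$ are allowed to be as large as in Theorem 4.4, the complexity of sampling $\pi_R$ is $H^{\Theta(1)}$ up to polynomial factors. Dissipativity removes the restriction to a ball.

**Corollary 4.7.** Suppose in addition that $F$ is $(a,b)$-dissipative. Let $r_0=\sqrt{2(a+d)/b}$ and $0<\epsilon\le r_0$. There is a radius with $R^2\le C(a+d+\log(r_0/\epsilon))/b$ for which Algorithm 1 achieves $\mathcal W_2(\widehat\pi,\pi)\le\epsilon$ with $T_g\le n(d\kappa JH_Rr_0/\epsilon)^C$.

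**Corollary 4.8** (Dichotomy). Consider one prior for each $d$, satisfying Assumption 4.2 with $L$ polynomially bounded in $d$. The following are equivalent.

1. For every polynomial $p$, polynomially many queries suffice to reach $\mathcal W_2$ error $\epsilon$ on all $(a,b)$-dissipative posteriors that satisfy Assumption 4.1 with $n,M,G,a,1/b,1/\epsilon\le p(d)$.
2. For every positive polynomial $R(d)$, the doubling constant $D_{R(d)}(1)$ is polynomially bounded in $d$.

**Remark 4.9.** Intervals with $s>0$ enter Definition 4.3 because convex losses can confine the posterior near an affine subspace that misses the origin. The term $(2/\theta)^d$ reflects the number of places in which a spike of relative height $\theta$ can be hidden. For the upper bound, iterating the doubling inequality from scale $\delta$ to scale $R^2$ gives only $D(1)^{O(\log J)}$. We remove the logarithm from the exponent with a dimension-free Remez inequality.

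## 5 EXAMPLES

### 5.1 Bayesian Logistic Regression

Let $\ell_i(x)=\log(1+e^{-y_i\langle u_i,x\rangle})$ with features $u_i\in\mathbb R^d$ and labels $y_i=\pm1$. Take the prior $\|x\|^{-\lambda}e^{-\zeta\|x\|}$ from Section 5.3 of Zou et al. (2019), including its singularity.

**Corollary 5.1.** Let $0\le\lambda\le d-1$ and $\zeta>0$. For every data set, the posterior can be sampled to total variation error $\epsilon$ with a number of gradient evaluations polynomial in $n$, $d$, $1/\epsilon$ and $\sum_i\|u_i\|/\zeta$.

### 5.2 Repulsive Gamma Priors

Reversing the sign of $\lambda$ changes the answer.

**Corollary 5.2.** Let $w(t)=(1+t)^{k/2}e^{-\sqrt{1+t}}$, with $k\ge10$ and $R\ge2$. Then
$$\log H=\Theta\big(d\log(1+k/d)\big).$$
The upper bound on $H$ holds for every prior that satisfies Assumption 4.2 and $\langle\nabla g(x),x\rangle\ge-k$.

For this profile and $k\le d$, the complexity over black-box convex losses is therefore $2^{\Theta(k)}$ up to polynomial factors. For polynomially bounded $k$, it is polynomial exactly when $k=O(\log d)$.

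### 5.3 Gaussian Mixture Prior

Take $V=0$ and the prior $\frac12N(0,I)+\frac12N(0,4I)$. Its profile is decreasing, with $L=1/2$, so $H=2$. Consider the function $\|x\|$ clipped to $[1.4\sqrt d,1.6\sqrt d]$. It has variance of order $d$, and its gradient is bounded by $1$ and supported on a shell of mass $e^{-\Omega(d)}$. The Poincaré and log-Sobolev constants are therefore $e^{\Omega(d)}$. So the quantity that produces the exponential factor in (1.1) can be exponentially larger than $H$.

## 6 CONCLUSIONS AND FUTURE WORK

For convex losses and a radial prior with Lipschitz log-profile, the single quantity $H$ determines the gradient complexity up to polynomial factors and a constant in the exponent. The exponential factor in (1.1) is removable for non-increasing priors and necessary for sufficiently repulsive ones.

Our exponents $c$ and $C$ are far apart, and Algorithm 1 is not meant to be practical. Sharp exponents and a polylogarithmic dependence on $1/\epsilon$ remain open. Our lower bound concerns black-box losses, and it leaves open the computational complexity of explicit logistic losses under a repulsive prior.

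## References

Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. In *STOC*.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M. (1998). Approximation of diameters: randomization doesn't help. In *FOCS*.

Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

Bubeck, S., Eldan, R. and Lehec, J. (2015). Sampling from a log-concave distribution with projected Langevin Monte Carlo. arXiv:1507.02564.

Chak, M. (2024). On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776.

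Chandrasekaran, K., Dadush, D. and Vempala, S. (2010). Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies. In *SODA*.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Dubey, K. A., Reddi, S. J., Williamson, S. A., Poczos, B., Smola, A. J. and Xing, E. P. (2016). Variance reduction in stochastic gradient Langevin dynamics. In *NeurIPS*.

Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants. *Statistical Science* **13** 163–185.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

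Kinoshita, Y. and Suzuki, T. (2022). Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. In *NeurIPS*.

Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. *St. Petersburg Math. J.* **14**. arXiv:math/0108212.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In *COLT*.

Rubin, D. B. (1987). Comment on "The calculation of posterior distributions by data augmentation". *J. Amer. Statist. Assoc.* **82** 543–546.

Sawyer, E. (1986). Weighted inequalities for the one-sided Hardy–Littlewood maximal functions. *Trans. Amer. Math. Soc.* **297** 53–61.

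Torrie, G. M. and Valleau, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* **23** 187–199.

Vempala, S. S. and Wibisono, A. (2026). The geometry of efficient nonconvex sampling. arXiv:2603.25622.

Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

Zou, D., Xu, P. and Gu, Q. (2019). Sampling from non-log-concave distributions via stochastic variance-reduced gradient Langevin dynamics. In *AISTATS*.

## A Proof of the Main Results

### A.1 Proof of Theorem 4.4

The following lemma turns one large doubling ratio into a hard family of losses.

**Lemma A.1.** Let $2\le m\le d-1$ and $0<\alpha\le1/9$, and put $P=\lceil(3\alpha)^{1-m}\rceil$. Suppose that $P\ge5$ and $D(\alpha^2/8)>4000(5/\alpha)^m$. Then conclusions 1 and 2 of Theorem 4.4 hold for every algorithm that makes at most $nP/10$ queries.

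*Proof of Theorem 4.4.* Choose $\theta_1$ with $D(\theta_1)\ge H/2$ and $(2/\theta_1)^d\ge H/2$. Let $r=8\cdot27^2$ and $\bar H=(H/2)^{1/(4r)}$, and take $H_0$ so large that $\bar H\ge625$. Set
$$m=\min\{d-1,\lfloor\log_9\bar H\rfloor\}\ge2,\qquad\alpha=\bar H^{-1/m}\le1/9,\qquad\theta=\alpha^2/8.$$

If $m=\lfloor\log_9\bar H\rfloor$, then $\alpha\ge9^{-(m+1)/m}\ge1/27$, so $\theta\ge1/r$. If $m=d-1$, then $m\ge d/2$, so
$$\theta\ge\bar H^{-4/d}/8\ge(H/2)^{-1/d}/8\ge\theta_1/16.$$
In both cases $\theta_1\le r\theta$. By (4.1),
$$D(\theta)\ge(H/2)^{1/r}=\bar H^4>4000\bar H^2=4000\alpha^{-2m}\ge4000(5/\alpha)^m.$$
Since $3\alpha\le\sqrt\alpha$, we also have $P\ge\alpha^{-(m-1)/2}\ge\alpha^{-m/4}=\bar H^{1/4}\ge5$. Lemma A.1 applies, and $P\ge H^c$ with $c=1/(32r)$. □

### A.2 Proof of Theorem 4.6

Let $j(x)$ be the least $j\ge1$ with $T(x)\le t_j$. We need two bounds on the overlap between $\pi_R$ and $Q$. The first has no dependence on the dimension.

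**Lemma A.2.** Let $\xi\in(0,1)$. Outside a set of $\pi_R$-measure at most $\xi$,
$$\pi_R(x)\le1100\,J^2D(1)^{16}\,\xi^{-1}\,\nu_{j(x),1}(x).$$

**Lemma A.3.** For every $\theta\in(0,1]$ and $x\in B_R$, there is $\tau\in\mathcal T$ with
$$\pi_R(x)\le23\,J\,D(\theta)\,(300/\theta)^d\,\nu_{j(x),\tau}(x).$$

**Lemma A.4** (Bubeck et al., 2015, Theorem 1). Let $f$ be convex, $\kappa$-Lipschitz and $\kappa$-smooth on the unit ball of $\mathbb R^d$. Projected Langevin Monte Carlo samples the density proportional to $e^{-f}$ on that ball to total variation error $\eta$ with $\widetilde O(\max\{d,\kappa\}^{12}/\eta^{12})$ evaluations of $\nabla f$.

*Proof of Theorem 4.6.* Let $\rho=\pi_R/Q$ and $A=1100J^3|\mathcal T|H^{16}/\xi$. We first show that
$$\pi_R(\rho>A)\le\xi.\tag{A.1}$$
We have $Q\ge\nu_{j,\tau}/(J|\mathcal T|)$ for each component. If $D(1)\le2^d$, then $H=D(1)$, and Lemma A.2 gives (A.1). Otherwise $H\ge2^d$, and we take $\theta=H^{-1/d}$. Since $(2/\theta)^d>H$, the definition of $H$ forces $D(\theta)\le H$. The factor in Lemma A.3 is then at most $23J\,300^dH^2\le23JH^{11}$, and (A.1) follows again.

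Suppose first that the particles and weights are exact. Since $\mathbb E_Q\rho=1$, Jensen's inequality shows that the output density is
$$N\pi_R(x)\,\mathbb E\Big[\frac1{\rho(x)+\sum_{k=2}^N\rho(X_k)}\Big]\ge\pi_R(x)\frac N{\rho(x)+N}.$$
Its total variation distance from $\pi_R$ is at most $\mathbb E_{\pi_R}[\rho/(\rho+N)]\le\xi+A/N\le2\xi$.

We now implement the algorithm with gradients. On $B_R$ we have $|V|\le\kappa$ and $\|\nabla V\|\le\kappa/R$, and $\nabla V$ is $\kappa/R^2$-Lipschitz. After rescaling $\mathcal B_j$ to the unit ball, Lemma A.4 applies to every $\nu_{j,\sigma}$ with $\sigma\in[0,1]$. A Riemann sum with $k$ nodes for $V(x)=\int_0^1\langle\nabla V(ux),x\rangle\,\mathrm du$ has error at most $\kappa/k$. For step 2 we use
$$\log Z_{j,\tau}=\log|\mathcal B_j|-\int_0^\tau\mathbb E_{\nu_{j,\sigma}}V\,\mathrm d\sigma.$$
The integrand is monotone and bounded by $\kappa$, so a Riemann sum with $k$ nodes has error at most $2\kappa/k$. We estimate each expectation by an average of independent approximate samples. Total variation error $\eta$ causes bias at most $2\kappa\eta$. By Hoeffding's inequality and a union bound, step 2 succeeds with probability $1-\xi$ using $\mathrm{poly}(d,\kappa,J,1/\xi)$ full gradients.

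When step 2 succeeds, all weights are correct within factors $e^{\pm3\xi}$. This changes the selection law by at most $6\xi$ in total variation. Failure of step 2 adds $\xi$, and the approximate particles add $\xi$. The total error is at most $10\xi=\epsilon$. Steps 3 and 4 use $\mathrm{poly}(N,d,\kappa,1/\xi)$ full gradients, and each full gradient costs $n$ queries. □

## B Proof of Corollaries

*Proof of Corollary 4.7.* Along any ray, the radial density $p(r)\propto r^{d-1}e^{-F(r\omega)}$ satisfies $(\log p)'\le(a+d)/r-br\le-br/2$ for almost every $r\ge r_0$. Hence $p(r+u)\le p(r)e^{-bu^2/4}$ for $r\ge r_0$ and $u\ge0$. Integrating over $r\ge r_0$ and over $\omega$ gives
$$\pi(\|x\|>r_0+u)\le e^{-bu^2/4}.$$
In particular $\mathbb E_\pi\|x\|^4\le Cr_0^4$.

Take $R=r_0+2\sqrt{\log(1/\eta)/b}$ and apply Theorem 4.6 with accuracy $\eta$. Then $\mathrm{TV}(\widehat\pi,\pi)\le2\eta$, and $\widehat\pi$ is supported in $B_R$. A maximal coupling and the Cauchy–Schwarz inequality give $\mathcal W_2(\widehat\pi,\pi)\le CR\eta^{1/4}\le C'r_0\eta^{1/8}$ with $C'>1$. Choose $\eta=(\epsilon/(C'r_0))^8$. □

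*Proof of Corollary 4.8.* Statement 2 implies statement 1 by Corollary 4.7, because $H_R\le D_R(1)$ and $D_R$ is nondecreasing in $R$. If statement 2 fails for some $R(d)$, then $H_{R(d)}\ge\min\{D_{R(d)}(1),2^d\}$ is not polynomially bounded. Apply Theorem 4.4 with $n=1$ and $\epsilon=L^{-1/2}/2$, increasing $L$ to $1$ if necessary. All parameters of the hard instances are polynomially bounded, so statement 1 fails. □

*Proof of Corollary 5.1.* Put $G_0=\sum_i\|u_i\|$ and $p=d-\lambda\in[1,d]$. Before normalization, the total loss is nonnegative, is $G_0$-Lipschitz, and equals $n\log2$ at the origin. In units of the area of the unit sphere, the normalizing constant is therefore at least $2^{-n}\Gamma(p)(G_0+\zeta)^{-p}$. The unnormalized mass outside $B_R$ is at most $e^{-\zeta R/2}\Gamma(p)(2/\zeta)^p$, and that of $B_\varrho$ is at most $2^{-n}e^{G_0\varrho}\varrho^p/p$. For $(G_0+\zeta)\varrho\le1$, it follows that
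$$\pi(B_R^c)\le2^n(2+2G_0/\zeta)^de^{-\zeta R/2},\qquad\pi(B_\varrho)\le3(G_0+\zeta)\varrho.$$

Choose $R$ and $\varrho$ so that both bounds equal $\epsilon/4$. Replace $w(t)$ by $w(\max\{t,\varrho^2\})$ and restrict to $B_R$. This lowers the unnormalized density, and only on $B_\varrho\cup B_R^c$, so it moves the posterior by at most $\epsilon/2$. The new profile is non-increasing, so $H=2$, and it has $L\le\lambda/(2\varrho^2)+\zeta/(2\varrho)$. Moreover $M\le G_0^2$ and $G\le G_0$. Thus $J$ and $\kappa$ are polynomial in the stated parameters, and Theorem 4.6 with accuracy $\epsilon/2$ applies. □

*Proof of Corollary 5.2.* The condition $\langle\nabla g(x),x\rangle\ge-k$ says that $w(t)t^{-k/2}$ is non-increasing, and the stated profile satisfies it. Under this condition,
$$W(s,s+(1+\theta)h)=(1+\theta)\int_0^hw(s+(1+\theta)u)\,\mathrm du\le(1+\theta)^{1+k/2}\,W(s,s+h),$$
so $\log D(\theta)\le k\theta$. For the stated profile, $(\log w)'\ge k/10-1/2\ge k/20$ on $[0,4]$. Hence
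$$W(0,2+2\theta)\ge W(2\theta,2+2\theta)\ge e^{k\theta/10}W(0,2),$$
and $\log D(\theta)\ge k\theta/10$.

It remains to estimate $\sup_\theta\min\{k\theta,d\log(2/\theta)\}$. For $k\le d$ it lies between $k\log2$ and $k$. For $k>d$, splitting at $\theta=d/k$ bounds it by $\max\{d,d\log(2k/d)\}$, and $\theta=\sqrt{d/k}$ gives the value $d\log(2\sqrt{k/d})$. In both cases it has order $d\log(1+k/d)$. □

## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

A maximal $3\alpha$-separated subset of the unit ball of $\mathbb R^{m-1}$ has at least $P$ points, by comparison of volumes. Lifting to the upper hemisphere gives unit vectors $v_1,\dots,v_P\in\mathbb R^m$ at mutual distance at least $3\alpha$. Write $\hat y=y/\|y\|$. Define the disjoint cones $\mathcal C_j=\{y\ne0:\|\hat y-v_j\|<\alpha\}$ and the functions
$$\varphi_j(y)=\big(\langle v_j,y\rangle-(1-\alpha^2/2)\|y\|\big)_+=\tfrac12\|y\|\big(\alpha^2-\|\hat y-v_j\|^2\big)_+ .$$
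For $S\subset\{1,\dots,P\}$, let
$$q_S(y)=\|y\|^2-\alpha^{-2}\sum_{j\in S}\varphi_j(y)^2.$$
The sublevel sets of $q_S$ are balls with a spike in each direction $v_j$, $j\in S$. Put $\theta=\alpha^2/8$.

**Lemma C.1.** The function $q_S$ is convex, $3$-smooth and homogeneous of degree two, and $q_S(y)\ge\|y\|^2/2$. If $j\in S$ and $\|\hat y-v_j\|\le\alpha/2$, then $q_S(y)\le(1-\theta)\|y\|^2$.

*Proof of Lemma A.1.* **The interval.** Choose $s,h$ with $s+(1+\theta)h\le R^2$ and
$$W(s,s+(1+\theta)h)>4000(5/\alpha)^m\,W(s,s+h).$$
By Assumption 4.2, the ratio of these two integrals is at most $1+e^{Lh}$. So $h\ge2/L$, and in particular $\Lambda R^2\ge2$. Let $h'=(1+\theta)h-1/L\ge1/L$. Shifting the last piece of length $1/L$ to the left gives $W(s,s+(1+\theta)h)\le(1+e)W(s,s+h')$. It follows that $h'>h$, and that
$$\theta h\ge1/L,\qquad W(s+h,s+h')\ge999(5/\alpha)^m\,W(s,s+h).\tag{C.1}$$

**The losses.** Write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$ and $z_0=\sqrt s\,e_1$. Let $\psi(u)$ equal $0$ for $u\le0$, equal $(\Lambda u)^2/2$ for $0\le u\le1/\Lambda$, and equal $\Lambda u-1/2$ afterwards. This function is convex and nondecreasing, and $\psi(u)\ge\Lambda u-1/2$ everywhere.

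Assign to each cone $j$ an index $i(j)\in\{1,\dots,n\}$, which we call its guard, and select one cone $j^*$. Set
$$S_i=\{j:i(j)\ne i\}\cup\{j^*\},\qquad\ell_i(y,z)=\psi\big(q_{S_i}(y)-h\big)+\frac\Lambda{2n}\|z-z_0\|^2.$$
Thus every spike except the one in cone $j^*$ is closed by exactly one loss.

Each $\ell_i$ is convex, and $\|\nabla\ell_i(0)\|\le\Lambda R$. Where $\psi''(q_{S_i}-h)\ne0$, we have $\|y\|^2\le2(h+1/\Lambda)\le4R^2$, and so $\|\nabla q_{S_i}\|^2\le36R^2$. Hence $\ell_i$ is smooth with constant $36\Lambda^2R^2+3\Lambda\le40\Lambda^2R^2$.

By homogeneity, with $q=q_{S_i}$,
$$\langle\nabla[\psi(q-h)],y\rangle=2q\,\psi'(q-h)\ge\max\{0,\ 2\Lambda(q-h)-2\}.$$
We use the second bound for one loss and the first for the others. Also $\Lambda\langle z-z_0,z\rangle\ge\frac\Lambda2(\|z\|^2-s)$ and $\langle\nabla g,x\rangle\ge-2L\|x\|^2$. Summing gives $\langle\nabla F,x\rangle\ge\frac\Lambda4\|x\|^2-3\Lambda R^2$. This proves conclusion 1.

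**Location of the posterior mass.** Let $E_j=\{(y,z):y\in\mathcal C_j,\ \|y\|^2\ge h\}$. We claim that
$$\pi(E_{j^*})\ge0.9\quad\text{and}\quad\pi_R(E_{j^*})\ge0.9.\tag{C.2}$$
Up to normalization, $\pi$ is $w(\|y\|^2+\|z\|^2)e^{-U(y)}\,\mathrm dy$ times the law $z\sim N(z_0,I/\Lambda)$, where $U=\sum_i\psi(q_{S_i}-h)$. Put $Y=L\,\big|\|z\|^2-s\big|$. Then $Y\le2L\sqrt s\,|(z-z_0)_1|+L\|z-z_0\|^2$. The Cauchy–Schwarz inequality and the choice of $\Lambda$ give
$$\mathbb Ee^Y\le\sqrt2\,e^{4L^2s/\Lambda}(1-4L/\Lambda)^{-d/4}\le2.$$
Markov's inequality applied to $e^Y-1$ gives $\mathbb P(Y\le1)\ge0.4$. Consequently, for all $t\ge0$,
$$\mathbb E\,w(t+\|z\|^2)\le2w(s+t),\qquad\mathbb E\big[w(t+\|z\|^2)\mathbf 1\{Y\le1\}\big]\ge w(s+t)/9.\tag{C.3}$$
We integrate over $y$ in polar coordinates with $t=\|y\|^2$. We measure mass in units of $\frac12\omega_mh^{m/2-1}W(s,s+h)$, where $\omega_m$ is the area of the unit sphere of $\mathbb R^m$.

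Outside $E_{j^*}$ we have $U(y)\ge\psi(\|y\|^2-h)$. Indeed, either $\|y\|^2<h$, or $y\notin\mathcal C_{j^*}$ and then $q_{S_i}(y)=\|y\|^2$ for some $i$. For $t\ge h$ we have $t^{m/2-1}\le h^{m/2-1}e^{mL(t-h)/2}$. Since $\Lambda\ge L(2+m/2)$,
$$\int_h^\infty t^{m/2-1}w(s+t)e^{-\psi(t-h)}\,\mathrm dt\le h^{m/2-1}\frac{e^{1/2}w(s+h)}L\le e^{3/2}h^{m/2-1}W(s,s+h).$$
The integral over $[0,h]$ is at most $h^{m/2-1}W(s,s+h)$. By (C.3), the complement of $E_{j^*}$ has mass at most $2(1+e^{3/2})\le12$ units.

Now consider the set where $\|\hat y-v_{j^*}\|\le\alpha/2$, $h\le\|y\|^2\le h'$ and $Y\le1$. It lies in $E_{j^*}\cap B_R$, and $U=0$ on it by Lemma C.1. The sphere is covered by at most $(1+4/\alpha)^m$ caps of chordal radius $\alpha/2$, so each such cap has relative area at least $(\alpha/5)^m$. By (C.1) and (C.3), the set has mass at least $999/9=111$ units. As $111/123>0.9$, (C.2) follows.

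**The cost of finding $j^*$.** Choose the guards and $j^*$ independently and uniformly. Compare the true run with a reference run that uses the same random coins and the sets $S_i^0=\{j:i(j)\ne i\}$. The reference run is independent of $j^*$.

The answer to a query $(i,x)$ with $y\in\mathcal C_j$ depends only on whether $j\in S_i$. A query outside all cones has a fixed answer. Say that the reference run *finds guard $j$* if it queries loss $i(j)$ with $y\in\mathcal C_j$. The two runs coincide unless guard $j^*$ is found.

Fix $j$, the coins and all other guards. Until guard $j$ is found, the run tries a fixed sequence of $k\le n$ distinct indices in $\mathcal C_j$. It finds the guard with probability $k/n$. Its expected number of queries in $\mathcal C_j$ is at least $\sum_{l=0}^{k-1}(1-l/n)\ge k/2$. Summing over $j$ shows that $T_g$ queries find at most $2T_g/n$ guards in expectation. So the runs differ with probability at most $2T_g/(nP)\le1/5$.

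Projection onto the ball of radius $\sqrt h$ in $\mathbb R^m$ is $1$-Lipschitz, so the sets $E_j$ are at mutual distance at least $\alpha\sqrt h$. By (C.1), $\alpha\sqrt h=\sqrt{8\theta h}\ge2\sqrt{2/L}$. Their open $\sqrt{2/L}$-neighborhoods $E_j^+$ are therefore disjoint. The reference output lies in $E_{j^*}^+$ with probability at most $1/P\le1/5$.

Hence some choice of guards and $j^*$ has $\widehat\pi(E_{j^*}^+)\le0.4$. By (C.2), the total variation error is at least $1/2$. Under any coupling with $\pi$ or $\pi_R$, the two points are at distance at least $\sqrt{2/L}$ with probability at least $1/2$. So $\mathcal W_2\ge L^{-1/2}$. □

### C.2 Proof of Lemma A.2

Since $\delta\le1/L$, every interval $I\subset[0,\infty)$ of length at least $\delta$ satisfies
$$w(t)\le e\,W(I)/\delta\qquad\text{for all }t\in I.\tag{C.4}$$
We also use two facts about a log-concave probability density $\nu$ supported in $B_R$.

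**Lemma C.2.** The function $\Phi(t)=\nu(T\le t)$ is continuous and log-concave. The law of $T$ dominates the measure $R^{-2}\Phi(t)(1-\Phi(t))\,\mathrm dt$.

**Lemma C.3** (Nazarov et al., 2003; the comparison lemma of §2, with the extension to log-concave measures in the remark closing §1). For every nonconstant polynomial $p$ of degree at most two, every $S>0$ and every $\lambda\ge1$,
$$\nu(|p|\ge16\lambda^2S)\le\nu(|p|\ge S)^\lambda.$$

*Proof of Lemma A.2.* Let $\nu=\nu_{J,1}$, $D=D(1)$ and $\bar w=\mathbb E_\nu w(T)$. Let $\bar t$ satisfy $\Phi(\bar t)=1/2$. For $j=j(x)$,
$$\frac{\pi_R(x)}{\nu_{j,1}(x)}=\frac{w(T(x))\,\Phi(t_j)}{\bar w}.\tag{C.5}$$

**Below the median.** Suppose that $T(x)<\bar t$, so $\Phi(t_{j-1})\le1/2$. Log-concavity and $\Phi(t_J)=1$ give
$$\Phi(t_{j-1})/\Phi(t_j)\le\Phi(t_{j-1})^{1/J}\le2^{-1/J}\le1-1/(2J).$$
The shell $\{t_{j-1}\le T\le t_j\}$ thus contributes at least $w(T(x))\Phi(t_j)/(2eJ)$ to $\bar w$. So (C.5) is at most $2eJ$.

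**A reference interval.** Put $\beta=\xi/(100JD^9)$. Choose $S>0$ with $\nu(|T-\bar t|\ge S)=\beta$, and let $S'=\max\{S,\delta\}$. We claim that some interval $I\subset[0,R^2]$ of length $S'$ contains $\bar t$ and satisfies
$$\bar w\ge\beta\,W(I)/(4R^2).\tag{C.6}$$

If $S\ge\delta$, one of the tails $\{T\ge\bar t+S\}$ and $\{T\le\bar t-S\}$ has mass at least $\beta/2$. Let $I$ join $\bar t$ to that tail. Then $\Phi(1-\Phi)\ge\beta/4$ on $I$, and Lemma C.2 gives (C.6).

If $S<\delta$, let $I$ be a grid interval $[t_{i-1},t_i]$ containing $\bar t$. Then $\bar w\ge(1-\beta)w(\bar t)/e\ge(1-\beta)W(I)/(e^2\delta)$, which also implies (C.6).

**Above the median.** Let $l\ge1$ and $\bar t\le t\le\min\{R^2,\bar t+16\cdot4^lS'\}$. The smallest interval containing $I$ and $t$ has the same left endpoint as $I$, and its length is at most $2^{2l+5}S'$. Halving it $2l+5$ times, with the left endpoint fixed, bounds its $W$-mass by $D^{2l+5}W(I)$. By (C.4) and (C.6),
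$$w(t)/\bar w\le11JD^{2l+5}/\beta.\tag{C.7}$$
Taking $l=1$ bounds (C.5) by $11JD^7/\beta=1100J^2D^{16}/\xi$ whenever $\bar t\le T(x)\le\bar t+64S'$.

It remains to bound the mass beyond this range. Lemma C.3 with $p=T-\bar t$ and $\lambda=2^l$ gives $\nu(T>\bar t+16\cdot4^lS')\le\beta^{2^l}$. Applying (C.7) with index $l+1$ between consecutive thresholds yields
$$\pi_R(T>\bar t+64S')\le\sum_{l\ge1}11JD^{2l+7}\beta^{2^l-1}\le22JD^9\beta\le\xi.$$
Here we used that consecutive terms have ratio $D^2\beta^{2^l}\le1/2$. □

### C.3 Proof of Lemma A.3

The next lemma compares the prior at the outermost point of a convex body with its average over the body.

**Lemma C.4.** Let $K\subset B_R$ be compact and convex with nonempty interior, and let $\bar w_K=|K|^{-1}\int_Kw(T)$. For every $\theta\in(0,1]$,
$$w\big(\max\nolimits_KT\big)\le e\,J\,D(\theta)\,(40/\theta)^d\,\bar w_K.$$

*Proof of Lemma A.3.* Let $j=j(x)$, $v=\min_{\mathcal B_j}V$ and $\Delta=V(x)-v+d$. Define the convex body $K=\{y\in\mathcal B_j:V(y)-v\le\Delta\}$, which contains $x$. Since $1\le\Delta/d\le3\kappa$, some $\tau\in\mathcal T$ satisfies $d/2\le\tau\Delta\le d$.

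Contracting toward a minimizer of $V$ on $\mathcal B_j$ shows that
$$|\{y\in\mathcal B_j:V(y)-v\le u\}|\le\max\{1,u/\Delta\}^d\,|K|.$$
By the layer-cake formula and the inequality $d!\le2(d/2)^d$,
$$\int_{\mathcal B_j}e^{-\tau(V-v)}\le|K|\Big(1+\frac{d!}{(\tau\Delta)^d}\Big)\le3|K|.$$
Hence $\nu_{j,\tau}(x)\ge e^{-d}/(3|K|)$.

On $K$ we have $V\le V(x)+d$, so $\pi_R(x)\le e^dw(T(x))/(|K|\bar w_K)$. Also $T(x)\le\max_KT\le T(x)+\delta$, so $w(T(x))\le e\,w(\max_KT)$. Lemma C.4 now gives
$$\frac{\pi_R(x)}{\nu_{j,\tau}(x)}\le3e^{2d+2}JD(\theta)(40/\theta)^d\le23JD(\theta)(300/\theta)^d.\qquad\square$$

## D Proof of Auxiliary Lemmas in Appendix C

### D.1 Proof of Lemma C.1

*Proof.* Let $\chi=1-\alpha^2/2$. On $\mathcal C_j$ we have $\langle v_j,\hat y\rangle>\chi$ and $\nabla\varphi_j=v_j-\chi\hat y$, so $\|\nabla\varphi_j\|^2\le1-\chi^2\le\alpha^2$. Since $\varphi_j\le\alpha^2\|y\|/2$, the matrix
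$$-\varphi_j\nabla^2\varphi_j=\chi\varphi_j\,(I-\hat y\hat y^\top)/\|y\|$$
lies between $0$ and $\alpha^2I/2$. For $j\in S$, the Hessian on $\mathcal C_j$ is
$$\nabla^2q_S=2I-2\alpha^{-2}\big(\nabla\varphi_j\nabla\varphi_j^\top+\varphi_j\nabla^2\varphi_j\big),$$
and it lies between $0$ and $3I$. Outside the closures of these cones the Hessian is $2I$.

The gradient of $q_S$ is homogeneous of degree one and locally Lipschitz away from the origin, hence Lipschitz. The almost-everywhere Hessian bounds therefore give convexity and $3$-smoothness.

At most one $\varphi_j$ is nonzero at any point, so $q_S\ge(1-\alpha^2/4)\|y\|^2$. If $\|\hat y-v_j\|\le\alpha/2$, then $\varphi_j\ge3\alpha^2\|y\|/8$, so $\alpha^{-2}\varphi_j^2\ge\theta\|y\|^2$. □

### D.2 Proof of Lemma C.2

*Proof.* Spheres have volume zero, so $\Phi$ is continuous. The function $\nu(x)\mathbf 1\{T(x)\le t\}$ is jointly log-concave in $(x,t)$. Its marginal $\Phi$ is log-concave by the theorem of Prékopa (1973). For almost every $t<R^2$ with $\Phi(t)>0$, concavity gives
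$$\frac{\Phi'(t)}{\Phi(t)}\ge\frac{\log\Phi(R^2)-\log\Phi(t)}{R^2-t}\ge\frac{1-\Phi(t)}{R^2}.$$
The claim follows because the law of $T$ dominates $\Phi'(t)\,\mathrm dt$. □

### D.3 Proof of Lemma C.4

*Proof.* Let $[s,s+h]$ be the range of $T$ on $K$. If $h\le2\delta$, then $w(s+h)\le e^2\bar w_K$, which suffices. Otherwise put
$$t'=s+\frac h2+\frac h{2(1+\theta)}\le s+h-\frac{\theta h}4.$$
By (C.4) and Definition 4.3,
$$w(s+h)\le e\,W(s+h/2,s+h)/\delta\le e\,D(\theta)\,W(s+h/2,t')/\delta.\tag{D.1}$$

Let $\Phi$ be the distribution function of $T$ under the uniform law on $K$. Contracting $K$ by a factor $1/2$ toward a minimizer of $T$ shows that $\Phi(s+h/2)\ge2^{-d}$.

Let $z$ maximize $T$ on $K$. For $y\in K$, the parallelogram identity gives $\|y-z\|^2=2T(y)+2T(z)-4T((y+z)/2)\le4h$. Hence, for $\lambda\in[0,1]$,
$$T((1-\lambda)z+\lambda y)=(1-\lambda)T(z)+\lambda T(y)-\lambda(1-\lambda)\|y-z\|^2\ge s+h-5\lambda h.$$
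With $\lambda=\theta/20$, this contracted copy of $K$ lies in $\{T\ge t'\}$. So $1-\Phi(t')\ge(\theta/20)^d$.

Thus $\Phi(1-\Phi)\ge(\theta/40)^d$ on $[s+h/2,t']$, and Lemma C.2 gives
$$\bar w_K\ge R^{-2}(\theta/40)^d\,W(s+h/2,t').$$
Combining this with (D.1) and $R^2/\delta=J$ proves the lemma. □
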